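# MINIMAX MEAN INTEGRATED SQUARED ERROR FOR NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

Consider normal mixture densities with arbitrary weights and means and with unknown standard deviations at least $\sigma_1\le\cdots\le\sigma_k$. For every sample size $n\ge3$, the minimax mean integrated squared error (MISE) over this class is shown to be at most an absolute constant times $n^{-1}(\sum\sigma_l^{-2})^{1/2}$, where the sum runs over the $\min(k,\lceil\log n\rceil)$ narrowest components. This order is exact when the $\sigma_l$ grow at most geometrically, and exact within a factor $(\log^*n)^{1/2}$ in general. In particular, for $k$ components of standard deviation at least $\sigma$, the minimax MISE has order $\{\min(k,\log n)\}^{1/2}/(n\sigma)$, uniformly in $k$, $n$ and $\sigma$. For $n\ge100$, one estimator attains the upper bound without knowing $k$ or the scales. At every square integrable density it is also within an absolute factor of the best Gaussian-based kernel estimator of any order and window width.

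## 1. Introduction

Normal mixtures are the standard proving ground for density estimators. They owe this position to Marron and Wand (1992), who used them to compute the MISE of kernel estimators exactly, and who found that asymptotic approximations can mislead up to very large sample sizes.

An exact calculation says how well a given estimator does. It does not say how well it is possible to do. Two kinds of theory bear on this second question, and each has a limitation.

Nonparametric theory treats all mixtures at once. Ibragimov (2001) and Kim (2014) showed that the minimax MISE over all location mixtures of the standard normal has order $(\log n)^{1/2}/n$. See Kim and Guntuboyina (2022) for several dimensions. This theory does not distinguish two components from infinitely many, and it sees only the smallest scale.

Parametric theory fixes the number of components. The model is singular wherever components merge or weights vanish, so even the order $1/n$ is not automatic. Doss, Wu, Yang and Zhou (2023) obtained that order in squared Hellinger distance, for a known common variance and bounded means, with a constant growing faster than exponentially in $k$. For unequal variances, the bounds of Ho and Nguyen (2016) and Ashtiani et al. (2020) contain logarithmic factors, and the preprint arXiv:2612.46005 treats a bounded number of components. On the line, combinatorial methods give the parametric rate in $L_1$ [Devroye and Lugosi (2001)]. None of these results says how the attainable MISE depends on the number of components and their scales, or where the parametric regime gives way to the nonparametric one.

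This paper answers these questions by bounds that hold at finite sample sizes. The minimax theorem is stated in Section 2, and examples are given in Section 3. The components act through the sum of their inverse variances, and only the $\lceil\log n\rceil$ narrowest count. One consequence is that the MISE grows like the square root of the number of parameters, until it reaches the rate of Ibragimov and Kim.

The reason is given in Section 4. Below a certain window width, Gaussian smoothing cannot hide the difference between two normal mixtures, however closely their components cancel. This follows from a derivative inequality, which is the main technical result of the paper.

In Section 5 the window width is chosen from the data. This gives an oracle inequality for all square integrable densities, with no logarithmic price for adaptation. Section 6 returns to Marron and Wand's question of kernel order. Proofs are in Section 7.

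The results concern orders of magnitude. The constants are large, and no efficient algorithm is claimed for the estimators.

## 2. Minimax MISE for normal mixture densities

Let $X_1,\ldots,X_n$, $n\ge3$, be independent with density $f$. Write $\|\cdot\|$ for the $L_2$ norm and $\phi_s$ for the $N(0,s^2)$ density. The letters $c$ and $C$ denote positive absolute constants, unless a subscript shows a dependence.

Given a *scale profile* $\boldsymbol\sigma=(\sigma_1,\ldots,\sigma_k)$ with $0<\sigma_1\le\cdots\le\sigma_k$, let $\mathscr F(\boldsymbol\sigma)$ be the class of densities

$$f(x)=\sum_{l=1}^k w_l\,\phi_{s_l}(x-\mu_l),\qquad w_l\ge0,\quad \sum_l w_l=1,\quad \mu_l\in\mathbb R,\quad s_l\ge\sigma_l. \tag{2.1}$$

The means need not be bounded or separated. The minimax MISE is

$$R_n(\boldsymbol\sigma)=\inf_{\hat f}\ \sup_{f\in\mathscr F(\boldsymbol\sigma)}E\|\hat f-f\|^2,$$

where the infimum is over all estimators. Put

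$$\ell=\min(k,\lceil\log n\rceil),\qquad \Lambda_n(\boldsymbol\sigma)=\Big(\sum_{l=1}^{\ell}\sigma_l^{-2}\Big)^{1/2}.$$

Let $\log^*n$ be the number of applications of $\log_2$ needed to bring $n$ to at most 1. It is at most 5 for $n\le2^{65536}$.

**THEOREM 2.1.** *For all $n\ge3$, $k\ge1$ and $\boldsymbol\sigma$,*

$$\frac{c}{(\log^*n)^{1/2}}\,\frac{\Lambda_n(\boldsymbol\sigma)}n\ \le\ R_n(\boldsymbol\sigma)\ \le\ C\,\frac{\Lambda_n(\boldsymbol\sigma)}n. \tag{2.2}$$

*The upper bound is attained by an estimator with values in $\mathscr F(\boldsymbol\sigma)$. If $\kappa\ge2$ and $\sigma_l\le\kappa^{l-1}\sigma_1$ for all $l\le\ell$, then also*

$$R_n(\boldsymbol\sigma)\ge c_\kappa\,\Lambda_n(\boldsymbol\sigma)/n. \tag{2.3}$$

For profiles that grow faster than geometrically, the gap in (2.2) is not closed here.

The estimator is built from the Gaussian kernel estimator $f_n(x;h)=n^{-1}\sum_i\phi_h(x-X_i)$, with $h=1/\{200\Lambda_n(\boldsymbol\sigma)\}$. It minimizes $\|f_n(\cdot;h)-\phi_h*g\|$ over $g\in\mathscr F(\boldsymbol\sigma)$, to within $n^{-1}h^{-1/2}$. To make the choice measurable, take the first member of a fixed dense sequence that meets this tolerance. The convolution identity behind the exact MISE formula also makes this criterion explicit. For $g$ of the form (2.1), its square is

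$$\|f_n(\cdot;h)\|^2-\frac2n\sum_{i,l}w_l\,\phi_{(s_l^2+2h^2)^{1/2}}(X_i-\mu_l)+\sum_{l,l'}w_lw_{l'}\,\phi_{(s_l^2+s_{l'}^2+2h^2)^{1/2}}(\mu_l-\mu_{l'}).$$

Criteria that smooth both the data and the model are well known; see Heathcote (1977) and Basu and Lindsay (1994). The difficulty is to show that such a criterion controls the unsmoothed error uniformly over the class.

The method also gives an upper bound in several dimensions.

**THEOREM 2.2.** *Let $P$ be a positive definite $d\times d$ matrix. Over all finite mixtures of $d$-variate normal densities whose covariance matrices satisfy $\sum_l\Sigma_l^{-1}\preceq P$, the minimax MISE is at most $C_d(\det P)^{1/2}/n$.*

## 3. Examples of scale profiles

The most important case is that of a common lower bound on the scales. The variances themselves remain unknown and may be unequal.

**COROLLARY 3.1.** *For all $n\ge3$, $k\ge1$ and $\sigma>0$, the minimax MISE over mixtures of at most $k$ normal densities with standard deviations at least $\sigma$ lies between absolute constant multiples of*

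$$\frac{\{\min(k,\log n)\}^{1/2}}{n\sigma}.$$

Thus knowledge of $k$ improves the order of the risk exactly when $k$ is small compared with $\log n$.

The profiles $\sigma_l=l^\gamma$, with $k\ge\log n$, show that the full sum in $\Lambda_n$ is needed. They satisfy the growth condition of Theorem 2.1. As $n\to\infty$,

$$nR_n(\boldsymbol\sigma)\asymp\begin{cases}(\log n)^{1/2-\gamma},&0\le\gamma<1/2,\\ (\log\log n)^{1/2},&\gamma=1/2,\\ 1,&\gamma>1/2.\end{cases}$$

More generally, the parametric rate holds uniformly in the number of components whenever $\sum_l\sigma_l^{-2}$ stays bounded.

The profiles of the fifteen densities of Marron and Wand (1992) all satisfy the growth condition with $\kappa=10$. The minimax risk takes the worst case over the weights, so it can be pessimistic when the narrow components carry little mass, as in the double claw. Theorem 5.1 allows such components to be ignored at small sample sizes.

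## 4. The difference of two normal mixtures

Let $B_\Omega$ be the set of real functions in $L_2$ whose Fourier transforms vanish outside $[-\Omega,\Omega]$.

**THEOREM 4.1.** *Let*

$$S(x)=b(x)+\sum_{l=1}^kc_l\,\phi_{\sigma_l}(x-\mu_l),$$

*where $b\in B_\Omega$, the $c_l$ and $\mu_l$ are real, and $0<\sigma_1\le\cdots\le\sigma_k$. Let $L\ge1$ be an integer, and let $\Lambda>0$ satisfy $\Lambda^2\ge\Omega^2+\sum_{l\le\min(k,L)}\sigma_l^{-2}$. Then*

$$\|S'\|\le70\,\Lambda\Big(\|S\|+e^{-L}\Lambda^{1/2}\sum_l|c_l|\Big). \tag{4.1}$$

*In particular, letting $L\to\infty$,*

$$\|S'\|\le70\Big(\Omega^2+\sum_{l=1}^k\sigma_l^{-2}\Big)^{1/2}\|S\|. \tag{4.2}$$

When $b=0$ and the variances are equal, (4.2) is, apart from the constant, the $L_2$ case of an inequality of Erdélyi (2006). When instead the means are equal, $S$ is an exponential sum in $(x-\mu)^2$, and (4.2) is a relative of Newman's (1976) inequality. If both means and variances vary, neither reduction to exponential sums is available. For recent work on approximation by Gaussians and the associated Bernstein inequalities, see the preprints arXiv:2612.06542 and arXiv:2612.31705.

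The proof regards $S$ as the final state of a heat flow with one point source for each component. That a source creates at most two zeros was used by Kalai, Moitra and Valiant (2010). That the flow creates none goes back to Sturm; see Angenent (1988). Here these facts are applied to the difference between the flow and a sinusoidal solution. This yields a complex function that takes each large value only a few times, and its size is bounded by the length–area method for multivalent functions [Hayman (1994)].

Let $\mathscr M$ be the set of all finite normal mixture densities. For $g\in\mathscr M$, let $\lambda(g)$ be $\Lambda_n$ evaluated at the ordered standard deviations of the distinct components of positive weight. Let $\mathscr M^+$ be the set of functions $g=g_0+b$, where $g_0\in\mathscr M\cup\{0\}$ and $b\in B_\Omega$ for some $\Omega$. For these put $\lambda(g)=\lambda(g_0)+\Omega$, with the least such $\Omega$ and with $\lambda(0)=0$.

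**COROLLARY 4.1.** *If $g_1,g_2\in\mathscr M^+$ and $\lambda(g_1),\lambda(g_2)\le1/(200h)$, then*

$$\|g_1-g_2\|\le2\,\|\phi_h*(g_1-g_2)\|+n^{-1}h^{-1/2}.$$

So the estimator of Section 2 pays for the integrated variance of a kernel estimator, of order $1/(nh)$, but not for its bias.

## 5. Choice of the window width

Let $\mathscr G$ be either $\mathscr M$ or $\mathscr M^+$. The first choice gives an estimate that is itself a normal mixture. The second allows a smooth correction to a parametric fit, in the spirit of Hjort and Glad (1995).

In this section window widths are integer powers of 2. Put $\mathscr G_h=\{g\in\mathscr G:\lambda(g)\le1/(200h)\}$, and fix countable dense subsets $\mathscr D_h\subset\mathscr G_h$ with $\mathscr D_{2h}\subset\mathscr D_h$. Let $f^{(1)},f^{(2)},f^{(3)}$ be the Gaussian kernel estimators from three disjoint subsamples of size $m=\lfloor n/3\rfloor$, and set

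$$D_h(g)=\operatorname*{median}_{j=1,2,3}\ \|f^{(j)}(\cdot;h)-\phi_h*g\|.$$

Say that $g$ *fits at* $h$ if $D_{h'}(g)\le2(mh')^{-1/2}$ for all $h'\le h$. Let $\hat h$ be the largest $h$ at which some member of $\mathscr D_h$ fits, and let $\hat f$ be the first such member. The rule combines the idea of Lepskii (1991) with the familiar device of taking a median over subsamples.

**THEOREM 5.1.** *Let $n\ge100$ and let $f$ be any square integrable density. Then $\hat h$ exists almost surely, and*

$$E\|\hat f-f\|^2\le C\inf_{g\in\mathscr G}\Big\{\|f-g\|^2+\frac{\lambda(g)}n\Big\}.$$

Taking $g=f$ shows that $\hat f$ attains the upper bound of Theorem 2.1 for all profiles at once. Other choices of $g$ describe what happens before fine structure can be recovered. If $f$ is the double claw density of Marron and Wand, taking $g$ to be either their bimodal density or $f$ itself gives the bound $C\min\{0.002+2.2/n,\ 265/n\}$.

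## 6. Comparison with higher order kernels

Marron and Wand found that the best kernel order can change repeatedly as $n$ grows. Up to a constant factor, the estimator of Section 5 makes this choice unnecessary.

Write $\mathrm{MISE}(K,h)$ for the exact MISE at $f$ of the kernel estimator with kernel $K$ and window width $h$. Let $\mathscr K$ be the class of symmetric $K\in L_1\cap L_2$ with $\int K=1$ whose Fourier transforms are nonincreasing on $[0,\infty)$. It contains the Gaussian-based kernel of every order $2r$, whose transform is $e^{-\xi^2/2}\sum_{s<r}(\xi^2/2)^s/s!$.

**THEOREM 6.1.** *Let $\hat f$ be the estimator of Section 5 with $\mathscr G=\mathscr M^+$.*

(a) *For every square integrable density $f$ and every $n\ge100$,*

$$E\|\hat f-f\|^2\le C\inf_{K\in\mathscr K}\ \inf_{h>0}\mathrm{MISE}(K,h).$$

(b) *For every fixed $f\in\mathscr M$, as $n\to\infty$,*

$$E\|\hat f-f\|^2\Big/\inf_{K\in L_2}\ \inf_{h>0}\mathrm{MISE}(K,h)\longrightarrow0.$$

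Part (b) combines Theorem 5.1 with the known behavior of the optimal kernel [Watson and Leadbetter (1963), Davis (1977)].

## 7. Proofs

We begin with three lemmas for Theorem 4.1. Put $t_l=\sigma_l^2$, and for $t\ge0$ define

$$u(x,t)=b_t(x)+\sum_{l:\,t_l>t}c_l\,\phi_{(t_l-t)^{1/2}}(x-\mu_l),$$

where $b_t$ has Fourier transform $e^{t\xi^2/2}\hat b(\xi)$. Call $t$ *regular* if it is none of the $t_l$, and let $N(t)=\#\{l:t_l\le t\}$.

Then $u(\cdot,0)=S$, and $u_t=-u_{xx}/2$ at regular times. Thus $u$ follows the heat flow as $t$ *decreases*, and a source appears at each $t_l$. The function $u$ is analytic in $x$. Both $u$ and $u_x$ tend to 0 as $|x|\to\infty$, uniformly for bounded $t$; for $b_t$ this is the Riemann–Lebesgue lemma.

For $T>0$ and $\zeta=Ae^{i\alpha}\ne0$, put

$$w(x,t)=Ae^{T^2t/2}\cos(Tx+\alpha)-u(x,t),$$

$$F_T(x,t)=(u-iu_x/T)\,e^{-iTx-T^2t/2},\qquad\rho_T(t)=\sup_x|F_T(x,t)|.$$

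Note that $\rho_T(t)$ is nonincreasing in $T$. The function $w$ satisfies the same equation as $u$, and $w=w_x=0$ at a point exactly when $F_T=\zeta$ there. With $q=u_{xx}+T^2u$,

$$\partial_xF_T=-\frac{iq}T\,e^{-iTx-T^2t/2},\qquad\partial_tF_T=-\frac12\Big(q-\frac{iq_x}T\Big)e^{-iTx-T^2t/2}.$$

The Jacobian of $F_T$, as a map from the $(x,t)$ plane to $\mathbb C$, therefore satisfies

$$|\mathrm{Jac}\,F_T|=\tfrac T2\,|\partial_xF_T|^2. \tag{7.1}$$

A *cell* is an interval between consecutive extrema of $\cos(Tx+\alpha)$. If $|u|<Ae^{T^2t/2}$ on a cell, then $w(\cdot,t)$ changes sign in it. If $|F_T|<A$ on the cell, then $w(\cdot,t)$ has exactly one zero there, because at any zero $w_x$ has the same sign as the derivative of the cosine. This is the case for all distant cells, uniformly for bounded $t$.

We may thus define the *excess* $\Delta_T(\zeta,t)$ as the number of zeros of $w(\cdot,t)$ in a sufficiently large union of consecutive cells, minus the number of those cells. Then

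$$\Delta_T(\zeta,t)=0\ \text{ if }A>\rho_T(t),\qquad\Delta_T(\zeta,0)\ge0\ \text{ if }A>\|S\|_\infty. \tag{7.2}$$

**LEMMA 7.1.** *Let $0\le s<t$ be regular. Let $\nu(\zeta)$ be the number of solutions of $F_T=\zeta$ at regular times in $(s,t)$. For almost every $\zeta$,*

$$\Delta_T(\zeta,s)+2\nu(\zeta)\le\Delta_T(\zeta,t)+2\{N(t)-N(s)\}.$$

PROOF. Exclude the critical values of $F_T$, the curves $F_T(\mathbb R,t')$ for $t'\in\{s,t,t_1,\ldots,t_k\}$, and the lines of values $\zeta$ for which $w(\mu_l,t_l)=0$ for some $l$. By Sard's theorem these form a null set. Count zeros in one large union of cells, at whose ends $w$ does not vanish at any time in $[s,t]$.

Between source times, simple zeros move continuously, and the multiple zeros are the isolated points where $F_T=\zeta$. At such a point $(x_0,t_0)$ we have $w_{xx}=-q\ne0$ and $w_t=-w_{xx}/2$. The zero set is therefore locally a smooth curve $t'-t_0=(x-x_0)^2+O(|x-x_0|^3)$, and two zeros are lost as time decreases through $t_0$.

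Now consider a time $t_l-\varepsilon$ with $\varepsilon$ small. Merge sources with the same time and position, and discard those with zero coefficient. Around the position $\mu$ of each new source take a small fixed interval on which $w(\cdot,t_l)\ne0$. Outside these intervals, $w(\cdot,t_l-\varepsilon)\to w(\cdot,t_l)$ in $C^1$. The limit has only simple zeros, so their number is unchanged.

Inside such an interval, $w=v_\varepsilon-c\,\phi_{\sqrt\varepsilon}(\cdot-\mu)$, where $c$ is the coefficient of the source and $\log|v_\varepsilon|$ is bounded in $C^2$. A zero of $w$ is a zero of $\log\{|c|\phi_{\sqrt\varepsilon}(\cdot-\mu)\}-\log|v_\varepsilon|$, which is strictly concave for small $\varepsilon$. Each source thus adds at most two zeros. Adding up the changes and letting $\varepsilon\to0$ proves the lemma. □

For a function $v$ and $a>0$, define

$$\mathscr E_T(v,a)=\frac1\pi\int\Big[1\{|v|<a\}\max\Big\{T,\frac{|v'|}{(a^2-v^2)^{1/2}}\Big\}-T\Big]dx.$$

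**LEMMA 7.2.** *Let $t$ be regular and $v=u(\cdot,t)$. The mean of $\Delta_T(Ae^{i\alpha},t)$ over $\alpha\in[0,2\pi]$ is $\mathscr E_T(v,Ae^{T^2t/2})$. Moreover, for $T_1>T$,*

$$\mathscr E_T(v,a)-\mathscr E_{T_1}(v,a)\ge\frac{T_1-T}\pi\,\mathrm{meas}\{x:v^2+v'^2/T_1^2\ge a^2\}, \tag{7.3}$$

*and*

$$\int_0^\infty\mathscr E_T(v,a)\,a\,da=\frac{\|v'\|^2-T^2\|v\|^2}{2\pi T}. \tag{7.4}$$

PROOF. Let $a=Ae^{T^2t/2}$, and put $\omega=\arccos(v/a)$ on $\{|v|<a\}$. Except for finitely many $\alpha$, the zeros of $w$ are the solutions of $\alpha\equiv-Tx\pm\omega(x)\pmod{2\pi}$. By change of variables, their mean number in $[-Y,Y]$ is

$$\frac1{2\pi}\int_{-Y}^Y1\{|v|<a\}\,(|T+\omega'|+|T-\omega'|)\,dx=\frac1\pi\int_{-Y}^Y1\{|v|<a\}\max(T,|\omega'|)\,dx.$$

The mean number of zeros of the cosine there is $2TY/\pi$. For large $Y$, the difference of the two counts is within 2 of the excess. It equals the excess unless $Y$ or $-Y$ lies between the zero of $w$ and the zero of the cosine in its cell. The measure of such $\alpha$ tends to 0 as $Y\to\infty$, which proves the first assertion.

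The integrand defining $\mathscr E_T$ is nonincreasing in $T$. It falls by exactly $T_1-T$ where $|v|\ge a$ or $|\omega'|\ge T_1$, which gives (7.3). For (7.4), fix $x$ and let $r^2=v^2+v'^2/T^2$. The integral of the same integrand against $a\,da$ is

$$\int_{|v|}^r\frac{|v'|\,a\,da}{(a^2-v^2)^{1/2}}-\frac{Tr^2}2=\frac{v'^2-T^2v^2}{2T}.$$

Both terms on the left are integrable in $x$, so Fubini's theorem applies. □

The next lemma takes the place of the logarithmic convexity that holds for a heat flow without sources. The loss in $T^2$ is additive, so it can be summed over scales.

**LEMMA 7.3.** *Suppose that $\|S\|_\infty\le1$, that $\theta>0$ is regular, and that $\rho_T(\theta)\le1$. Let $T_2^2=T^2+90\{1+N(\theta)\}/\theta$. Then $\rho_{T_2}(\theta')\le1$ for some regular $\theta'\in(\theta/4,\theta/2)$.*

PROOF. Put $N=1+N(\theta)$, $M=9N$, $T_1^2=T^2+2M/\theta$ and $\delta=T_1-T$. Then $T_1\delta\ge M/\theta$. Write $F=F_{T_1}$, and note that $\rho_{T_1}(\theta)\le1$.

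Fix a regular $t\in(0,\theta)$. Apply Lemma 7.1 on $(t,\theta)$ with frequency $T$, and on $(0,t)$ with frequency $T_1$. Use (7.2) and average over the phase. For almost every $a>e^{T_1^2t/2}$ this gives

$$\mathscr E_T(u(\cdot,t),a)\le2\{N(\theta)-N(t)\},\qquad\mathscr E_{T_1}(u(\cdot,t),a)\ge-2N(t).$$

By (7.3), on letting $a$ decrease to $e^{T_1^2t/2}$,

$$\mathrm{meas}\{x:|F(x,t)|>1\}\le2\pi N/\delta. \tag{7.5}$$

Lemma 7.1 on $(0,\theta)$ and (7.2) also show that $F$ takes almost every value $\zeta$ with $|\zeta|>1$ at most $N$ times. Let $U$ be the set of $(x,t)$, with $t\in(0,\theta)$ regular, at which $1<|F|<e^M$. By (7.1) and the area formula,

$$\iint_U\frac{|F_x|^2}{|F|^2}\,dx\,dt\le\frac{2N}{T_1}\int_{1<|\zeta|<e^M}\frac{d^2\zeta}{|\zeta|^2}=\frac{4\pi NM}{T_1}. \tag{7.6}$$

If $\rho_{T_1}(t)>e^M$, then $\log|F(\cdot,t)|$ rises from 0 to $M$ and returns to 0. By (7.5) and the Cauchy–Schwarz inequality, the inner integral in (7.6) is then at least $(2M)^2\delta/(2\pi N)$. The set of such $t$ therefore has measure at most

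$$\frac{2\pi^2N^2}{T_1\delta M}\le\frac{2\pi^2}{81}\,\theta<\frac\theta4.$$

So some regular $\theta'\in(\theta/4,\theta/2)$ has $\rho_{T_1}(\theta')\le e^M$. Since $T_2^2=T_1^2+8M/\theta$, we obtain $\rho_{T_2}(\theta')\le e^{M-4M\theta'/\theta}\le1$. □

PROOF OF THEOREM 4.1. Inequality (4.1) is invariant under the rescaling $S(x)\mapsto aS(ax)$, so assume $\Lambda=1/2$. Then $\Omega\le1/2$ and $t_l\ge4\min(l,L)$. Put $\gamma=e^{-L}\sum|c_l|$. By homogeneity, assume $\|S\|_\infty+\gamma=1$.

Fewer than $L$ of the $t_l$ are below $4L$. Hence there is an integer $\theta_0\in[L,4L)$ such that $[\theta_0,\theta_0+1)$ contains no $t_l$. Every Gaussian term of $u(\cdot,\theta_0)$ then has variance at least 1, and $\sum|c_l|\le e^L$. Also $\|b\|_\infty\le2e^L$ and $\|b\|\le\|S\|+e^L$.

Bernstein's inequality states that $\|b'\|_p\le\Omega\|b\|_p$ on $B_\Omega$, for $p=2,\infty$. Applied to the series $b_t=\sum_j(-t/2)^jb^{(2j)}/j!$, it gives $\|b_t\|_p\le e^{t/8}\|b\|_p$. Consequently

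$$\sup_x\,(|u|+|u_x|)(x,\theta_0)\le4e^{L+\theta_0/8}\le e^{3\theta_0},\qquad\|u_x(\cdot,\theta_0)\|\le2e^{2\theta_0}(1+\|S\|). \tag{7.7}$$

In particular, $\rho_{\sqrt6}(\theta_0)\le1$.

Apply Lemma 7.3 repeatedly to obtain regular times $\theta_{i+1}\in(\theta_i/4,\theta_i/2)$. Stop at the first index $I\ge0$ with $\theta_I<4$. We have $N(\theta_I)=0$ and $N(\theta_i)\le\theta_i/4$, and

$$\sum_{i<I}\frac{1+N(\theta_i)}{\theta_i}\le\frac12+\sum_{l:\,t_l<\theta_0}\frac2{t_l}\le1.$$

The squared frequency thus never exceeds $6+90=96$. With $T=10$, it follows that $\rho_T(\theta_i)\le e^{-2\theta_i}$ for $0\le i\le I$.

By Lemmas 7.1 and 7.2, for each $i$ and almost every $A$,

$$\mathscr E_T(S,A)\le2N(\theta_i)+\mathscr E_T\big(u(\cdot,\theta_i),Ae^{T^2\theta_i/2}\big),$$

and the last term vanishes if $A>e^{-2\theta_i}$. Choose $i$ as follows.

- If $A>e^{-2\theta_I}$, take $i=I$, so that $N(\theta_i)=0$.
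- If $e^{-2\theta_i}<A\le e^{-2\theta_{i+1}}$, take this $i$, so that $2N(\theta_i)\le2\theta_{i+1}\le\log(1/A)$.
- If $A\le e^{-2\theta_0}$, take $i=0$, so that again $2N(\theta_i)\le\log(1/A)$.

In every case,

$$\mathscr E_T(S,A)\le\log_+(1/A)+\mathscr E_T\big(u(\cdot,\theta_0),Ae^{T^2\theta_0/2}\big).$$

Integrating against $A\,dA$ and using (7.4) and (7.7),

$$\|S'\|^2\le100\|S\|^2+5\pi+e^{-100\theta_0}\|u_x(\cdot,\theta_0)\|^2\le101\|S\|^2+16.$$

Since $\|S\|_\infty^2\le\|S\|\,\|S'\|$, the normalization gives $1\le2\|S\|\,\|S'\|+2\gamma^2$. Therefore

$$\|S'\|^2\le101\|S\|^2+32\|S\|\,\|S'\|+32\gamma^2.$$

Hence $\|S'\|\le35\|S\|+6\gamma$, which implies (4.1) for $\Lambda=1/2$. □

PROOF OF COROLLARY 4.1. Apply (4.1) to $S=g_1-g_2$, with $L=\lceil\log n\rceil$, $\Lambda=\sqrt2/(200h)$ and $\sum|c_l|\le2$. This gives $h\|S'\|\le\frac12(\|S\|+n^{-1}h^{-1/2})$. Since $1-e^{-y^2/2}\le|y|$, Plancherel's theorem gives $\|S-\phi_h*S\|\le h\|S'\|$. The triangle inequality completes the proof. □

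PROOF OF THE UPPER BOUND IN THEOREM 2.1. Every $g\in\mathscr F(\boldsymbol\sigma)$ has $\lambda(g)\le\Lambda_n(\boldsymbol\sigma)=1/(200h)$. Let $\eta=\|f_n(\cdot;h)-\phi_h*f\|$, so that $E\eta^2\le1/(2\pi^{1/2}nh)$. By the definition of the estimator, $\|\phi_h*(\hat f-f)\|\le2\eta+n^{-1}h^{-1/2}$. Corollary 4.1 gives $\|\hat f-f\|\le4\eta+3n^{-1}h^{-1/2}$. Hence $E\|\hat f-f\|^2\le C/(nh)$. □

PROOF OF THEOREM 2.2. The change of variables $x\mapsto P^{1/2}x$ reduces the problem to $P=I$ and accounts for the factor $(\det P)^{1/2}$. Let $S$ be the difference of two members of the class. On any line parallel to the $i$th axis, $S$ is a linear combination of Gaussians whose inverse variances sum to at most 2. By (4.2) and Fubini's theorem, $\|\partial_iS\|\le100\|S\|$.

For the spherical Gaussian kernel with $h=1/(200d^{1/2})$, it follows that $\|S-\phi_h*S\|\le h\|\nabla S\|\le\|S\|/2$. The preceding proof now applies, with $E\eta^2\le n^{-1}(2\pi^{1/2}h)^{-d}$. □

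The lower bounds need two more lemmas. The first uses a probabilistic form of the generalized Bernstein polynomials of Hirschman and Widder (1949).

**LEMMA 7.4.** *Let $\beta_1,\ldots,\beta_J\in(0,1]$ be distinct, and suppose that $W=(2\sum\beta_j)^{1/2}\ge200$. For each $x_0\in[0,1/10]$ there is a linear combination $p$ of the functions $e^{-\beta_jx^2/2}$ with*

$$p(x_0)\ge cW,\qquad\int(1+x^2)\,p(x)^2\,dx\le CW.$$

PROOF. Put $\beta_j=1$ for $j>J$. Let $Z(y)$, $y\ge0$, start at 0 and make its $j$th jump, of size $\beta_j$, after an independent exponential waiting time of mean $\beta_j$. Then $Z(y)-y$ is a martingale with variance at most $y$. For $\xi>0$ put $Y=\{2Z(\xi^2/2)\}^{1/2}$. Since $|Y-\xi|\le|Y^2-\xi^2|/\xi$,

$$E(Y-\xi)^2\le2. \tag{7.8}$$

Let $G(v)=\cos(x_0v)(1-v^2/W^2)_+$, and let $\Gamma(\xi)=EG(Y)$, extended as an even function. The variable $G(Y)$ vanishes after $J$ jumps. The probability of exactly $j<J$ jumps by time $y$ is a linear combination of $e^{-y/\beta_1},\ldots,e^{-y/\beta_J}$. Hence $\Gamma$ is the Fourier transform of a function $p$ of the required form.

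We have $|G'(v)|\le x_0+2/W\le1$ and $|G'(v)|\le v$. So the derivative of $z\mapsto G(\sqrt{2z})$ is bounded in modulus by $\min\{1,(2z)^{-1/2}\}$, and it vanishes for $2z>W^2$. The forward equation for $Z$ gives

$$|\Gamma'(\xi)|\le\xi\,E[\min(1,Y^{-1})1\{Y<W\}]\le E[(1+|Y-\xi|)1\{Y<W\}].$$

Also $|\Gamma(\xi)|\le P(Y<W)$. By (7.8), both functions are bounded by 3, and for $\xi\ge W+1$,

$$|\Gamma(\xi)|\le2(\xi-W)^{-2},\qquad|\Gamma'(\xi)|\le4(\xi-W)^{-1}.$$

Plancherel's theorem gives the second assertion.

By (7.8) again, $|\Gamma-G|\le\sqrt2\,(x_0+2/W)$. Moreover $\int_0^v\cos^2(x_0\xi)\,d\xi\ge v/3$ for all $v>0$, so $\int_0^WG(\xi)\cos(x_0\xi)\,d\xi\ge2W/9$. Thus

$$\pi p(x_0)=\int_0^\infty\Gamma(\xi)\cos(x_0\xi)\,d\xi\ge\frac{2W}9-\sqrt2\Big(\frac W{10}+2\Big)-3\ge\frac W{20}.\qquad\square$$

**LEMMA 7.5.** *Let $s=\sum_{j=1}^Jc_j\phi_{\sqrt{\tau_j}}$, where $\tau_{j+1}\ge e^{1/J}\tau_j$. Then $|c_l|\le50^J\int|s|$ for each $l$.*

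PROOF. Assume $\int|s|=1$. Taking Fourier transforms gives $|\sum c_je^{-\tau_jy}|\le1$ for $y\ge0$. With $\gamma_j=\tau_j+\tau_l$, the function $\sum c_je^{-\gamma_jy}$ therefore has norm at most $(2\tau_l)^{-1/2}$ in $L_2(0,\infty)$. The distance in that space from $e^{-\gamma_ly}$ to the span of the other exponentials is

$$(2\gamma_l)^{-1/2}\prod_{j\ne l}\frac{|\gamma_j-\gamma_l|}{\gamma_j+\gamma_l};$$

see Borwein and Erdélyi (1995), Section 4.2. Using $\coth z\le1+1/z$,

$$|c_l|\le\sqrt2\prod_{j\ne l}3\coth\frac{|j-l|}{2J}\le\frac{\sqrt2\,(9J)^{J-1}}{(l-1)!\,(J-l)!}\le\frac{\sqrt2\,(18J)^{J-1}}{(J-1)!}\le50^J.\qquad\square$$

PROOF OF THE LOWER BOUNDS IN THEOREM 2.1. We first prove (2.3). Rescale so that $\sigma_1=1$, and write $\Lambda=\Lambda_n(\boldsymbol\sigma)$. The two-point bound for $N(0,1)$ and $N(n^{-1/2},1)$ gives $R_n\ge c/n$. We may therefore assume that $\Lambda$ exceeds a large constant depending on $\kappa$. Since $\Lambda^2\le\ell$, both $\ell$ and $n$ are then large.

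Let $J=\lfloor\ell/10\rfloor$. For $j\le J$ put

$$r_j=\kappa^{2j}\ge\sigma_{2j-1},\qquad\tau_j=e^{j/J}\sigma_{2j}^2.$$

Let the weights $v_j$ be proportional to $1/r_j$ with sum 1, so that $v_j\ge1/r_j$. Then

$$f_0=\frac12\sum_{j=1}^Jv_j\phi_{r_j}+\frac1{2J}\sum_{j=1}^J\phi_{\sqrt{\tau_j}}$$

belongs to $\mathscr F(\boldsymbol\sigma)$. Keeping only the first component with $r_j\ge|x|$, or the one with $j=J$ if there is none, we find

$$f_0(x)\ge c_\kappa(1+x^2)^{-1}\exp\{-x^2/(2r_J^2)\}. \tag{7.9}$$

Let $V$ be the span of the $\phi_{\sqrt{\tau_j}}$, with the norm $\|s\|_0^2=\int s^2/f_0$. For any orthonormal basis $(e_i)$ of $V$,

$$\sum_i\|e_i\|^2=\int\sup_{0\ne s\in V}\frac{s(x)^2}{\|s\|_0^2}\,dx. \tag{7.10}$$

Put $\beta_j=\tau_j^{-1}-(2r_J^2)^{-1}$. Since $\tau_j\le e\kappa^{4J-2}\le r_J^2$, these numbers are distinct and satisfy $(2\tau_j)^{-1}\le\beta_j\le1$. Because the $\sigma_l$ are ordered,

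$$W^2=2\sum_j\beta_j\ge\frac1e\sum_{j\le J}\sigma_{2j}^{-2}\ge\frac1{2e}\Big(\frac{2J}\ell\Lambda^2-1\Big)\ge c\Lambda^2.$$

For $p$ as in Lemma 7.4, the function $s(x)=p(x)\exp\{-x^2/(4r_J^2)\}$ lies in $V$. It has $s(x_0)\ge cW$ and, by (7.9), $\|s\|_0^2\le C_\kappa W$. Integrating over $x_0\in[0,1/10]$ shows that (7.10) is at least $c_\kappa\Lambda$.

Choose the basis so that $e_1,\ldots,e_{J-1}$ span $\{s\in V:\int s=0\}$ and are also orthogonal in $L_2$. Since $\|e_J\|^2\le\sup f_0\le1$ and $\Lambda$ is large,

$$\sum_{i<J}\|e_i\|^2\ge c_\kappa\Lambda.$$

For $\epsilon\in\{-1,1\}^{J-1}$, let

$$f_\epsilon=f_0+\frac1{4\sqrt n}\sum_{i<J}\epsilon_ie_i.$$

We have $\int|e_i|\le\|e_i\|_0=1$. By Lemma 7.5, the weight of each $\phi_{\sqrt{\tau_j}}$ changes by at most $J50^J/(4\sqrt n)$. This is at most $1/(4J)$, because $50^J\le2n^{0.4}$ and $n$ is large. So $f_\epsilon\in\mathscr F(\boldsymbol\sigma)$ and $f_\epsilon\ge f_0/2$.

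If $\epsilon$ and $\epsilon'$ differ in one coordinate, the $\chi^2$ divergence between $f_\epsilon$ and $f_{\epsilon'}$ is at most $1/(2n)$. By Pinsker's inequality, the total variation distance between the laws of the samples is at most $1/2$.

We finish by Assouad's argument. Given $\hat f$, estimate $\epsilon_i$ by the sign of $\int(\hat f-f_0)e_i$. Under the uniform prior on $\epsilon$, each sign is wrong with probability at least $1/4$. By orthogonality, each wrong sign contributes at least $\|e_i\|^2/(16n)$ to $\|\hat f-f_\epsilon\|^2$. Hence $R_n\ge\sum_{i<J}\|e_i\|^2/(64n)$, which proves (2.3).

For a general profile, divide $\{1,\ldots,\ell\}$ into consecutive blocks, continuing a block that starts at $l_0$ for as long as $\sigma_l\le2^{l-l_0}\sigma_{l_0}$. Let the $i$th block end at $m_i$, with $m_0=0$. Let $Q_i$ be the sum of $\sigma_l^{-2}$ over this block, and put $Q=\max Q_i$. Giving zero weight to the other blocks and using (2.3) with $\kappa=2$, we get $R_n\ge cQ^{1/2}/n$.

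Every scale in block $i$ is at least $2^{m_{i-1}}\sigma_1$, and $\sigma_1^{-2}\le Q$. Hence $Q_i\le m_i4^{-m_{i-1}}Q$. The blocks with $m_i\le2^{m_{i-1}}$ contribute at most $2Q$ in total. There are at most $\log^*\ell$ other blocks. Thus $\Lambda^2\le(2+\log^*\ell)Q$, and the lower bound in (2.2) follows. □

PROOF OF THEOREM 5.1. If $g=g_0+b\in\mathscr G_h$, then $\|g_0\|^2\le\lambda(g)\le1/(200h)$, and $b$ has no frequencies above $1/(200h)$. For fixed data and large $h$, the part of $f^{(j)}(\cdot;h)$ above that frequency has norm at least $\frac12h^{-1/2}$, because

$$\frac1{2\pi}\int_{|y|>1/200}e^{-y^2}dy>\frac14.$$

For such $h$, every $g\in\mathscr G_h$ has $D_h(g)\ge0.4h^{-1/2}>2(mh)^{-1/2}$, since $m\ge33$. So $\hat h$ exists as soon as some member of some $\mathscr D_h$ fits at $h$.

Fix $g\in\mathscr G$ and put $r=\|f-g\|^2+200\lambda(g)/m$, which is positive. Let $h_*$ be the largest power of 2 not exceeding $1/(2mr)$. Then $g\in\mathscr G_{h_*}$, and there is a $g_*\in\mathscr D_{h_*}$ with $\|f-g_*\|\le(mh_*)^{-1/2}$. Split $f$ at the frequency $\lambda(g)$. Its Fourier transform is bounded by 1, so

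$$\|f\|\le\{\lambda(g)/\pi\}^{1/2}+\|f-g\|+\|g_0\|\le h_*^{-1/2}.$$

For one subsample, let $Z_i=\phi_h(\cdot-X_i)-\phi_h*f$. Both terms are nonnegative functions, so $h\|Z_i\|^2\le2h\|\phi_h\|^2<0.6$. Hence

$$mh\,\|f^{(j)}(\cdot;h)-\phi_h*f\|^2\le0.6+U,\qquad U=\frac hm\sum_{i\ne i'}\langle Z_i,Z_{i'}\rangle.$$

The variable $\langle Z_1,Z_2\rangle$ is the doubly centered version of $\phi_{\sqrt2h}(X_1-X_2)$, and the density of $X_1-X_2$ is bounded by $\|f\|^2$. Therefore

$$EU^2\le2h^2\|f\|^2\|\phi_{\sqrt2h}\|^2\le0.4\,h/h_*,$$

and $P(U>0.4)\le2.5h/h_*$. Call $h$ *noisy* if $D_h(f)>(mh)^{-1/2}$. This requires $U>0.4$ in two of the three independent subsamples, so it has probability at most $19(h/h_*)^2$.

Let $H$ be the largest $h\le h_*$ such that no $h'\le h$ is noisy. It exists almost surely, by the Borel–Cantelli lemma. If $H<h_*$, then $2H$ is noisy. Summing over powers of 2,

$$E(1/H)\le\frac1{h_*}+\sum_{h<h_*}\frac{76h}{h_*^2}=\frac{77}{h_*}.$$

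By the triangle inequality, $g_*$ fits at $H$. So $\hat h\ge H$, and both $\hat f$ and $g_*$ belong to $\mathscr G_H$ and fit at $H$. After smoothing by $\phi_H$, each is within $2(mH)^{-1/2}$ of two of the three kernel estimators, and so both are that close to a common one. Thus $\|\phi_H*(\hat f-g_*)\|\le4(mH)^{-1/2}$.

Corollary 4.1 gives $\|\hat f-g_*\|\le9(mH)^{-1/2}$, and hence $\|\hat f-f\|\le10(mH)^{-1/2}$. It follows that $E\|\hat f-f\|^2\le7700/(mh_*)\le Cr$. Since $m\ge n/4$, the theorem is proved. □

PROOF OF THEOREM 6.1. Let $\psi$ be the squared modulus of the characteristic function of $f$. Then $\mathrm{MISE}(K,h)=\mathrm{ISB}+\mathrm{IV}$, where

$$\mathrm{ISB}=\frac1{2\pi}\int|1-\hat K(h\xi)|^2\psi(\xi)\,d\xi,\qquad\mathrm{IV}=\frac1{2\pi n}\int|\hat K(h\xi)|^2\{1-\psi(\xi)\}\,d\xi.$$

For $K\in\mathscr K$, choose $\Omega$ with $\hat K(h\Omega)=1/2$, and let $b$ be the projection of $f$ on $B_\Omega$. Then $\|f-b\|^2\le4\,\mathrm{ISB}$. Since $\psi$ is a real characteristic function, $1-\psi(2\xi)\le4\{1-\psi(\xi)\}$. Hence

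$$\Omega=\int_\Omega^{2\Omega}\psi+\int_\Omega^{2\Omega}(1-\psi)\le\int_\Omega^\infty\psi+8\int_0^\Omega(1-\psi)\le4\pi\,\mathrm{ISB}+32\pi n\,\mathrm{IV}.$$

Theorem 5.1 with $g=b$ proves (a).

For (b), minimizing over the value of $\hat K(h\xi)$ at each $\xi$ gives

$$n\inf_{K,h}\mathrm{MISE}(K,h)\ge\frac1{2\pi}\int\frac{n\psi(1-\psi)}{1+(n-1)\psi}.$$

For a normal mixture, $\psi$ is analytic, so it is positive almost everywhere, and it tends to 0 at infinity. By Fatou's lemma the right side tends to infinity. On the other hand, $nE\|\hat f-f\|^2$ is bounded, by Theorem 5.1 with $g=f$. □

## REFERENCES

ANGENENT, S. (1988). The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390** 79–96.

ASHTIANI, H., BEN-DAVID, S., HARVEY, N. J. A., LIAW, C., MEHRABIAN, A. and PLAN, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67** Article 32.

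BASU, A. and LINDSAY, B. G. (1994). Minimum disparity estimation for continuous models: Efficiency, distributions and robustness. *Ann. Inst. Statist. Math.* **46** 683–705.

BORWEIN, P. and ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

DAVIS, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* **5** 530–535.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

DOSS, N., WU, Y., YANG, P. and ZHOU, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

ERDÉLYI, T. (2006). Bernstein-type inequalities for linear combinations of shifted Gaussians. *Bull. London Math. Soc.* **38** 124–138.

HAYMAN, W. K. (1994). *Multivalent Functions*, 2nd ed. Cambridge Univ. Press.

HEATHCOTE, C. R. (1977). The integrated squared error estimation of parameters. *Biometrika* **64** 255–264.

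HIRSCHMAN, I. I. and WIDDER, D. V. (1949). Generalized Bernstein polynomials. *Duke Math. J.* **16** 433–438.

HJORT, N. L. and GLAD, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23** 882–904.

HO, N. and NGUYEN, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* **44** 2726–2755.

IBRAGIMOV, I. (2001). Estimation of analytic functions. In *State of the Art in Probability and Statistics* 359–383. IMS, Beachwood, OH.

KALAI, A. T., MOITRA, A. and VALIANT, G. (2010). Efficiently learning mixtures of two Gaussians. In *Proc. 42nd ACM Symposium on Theory of Computing* 553–562.

KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.

KIM, A. K. H. and GUNTUBOYINA, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Statist.* **16** 1461–1484.

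LEPSKII, O. V. (1991). Asymptotically minimax adaptive estimation. I. *Theory Probab. Appl.* **36** 682–697.

MARRON, J. S. and WAND, M. P. (1992). Exact mean integrated squared error. *Ann. Statist.* **20** 712–736.

NEWMAN, D. J. (1976). Derivative bounds for Müntz polynomials. *J. Approx. Theory* **18** 360–362.

WATSON, G. S. and LEADBETTER, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34** 480–491.

arXiv:2612.06542. Failure of isotropic Bernstein inequalities for Gaussian and rational kernels. Preprint.

arXiv:2612.31705. Sharp Gaussian approximation on the line. Preprint.

arXiv:2612.46005. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. Preprint.
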